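# Spurious Principal Components of Max-Norm Projected Rank Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a standard repair of indefinite rank-based correlation matrices: projection onto the positive semidefinite cone in the elementwise maximum norm. The projection at most doubles the entrywise error. We show that it can nevertheless destroy the principal components, whichever minimizer is chosen. Under the nonparanormal model with $n$ observations, $d$ variables, and one near-collinearity among a few of the variables, we prove three results: (i) For $d=o(n)$, where the unprojected matrix is consistent in spectral norm, we locate the dimension at which every projection acquires a diverging eigenvalue. It can be as low as $\sqrt n$. (ii) We determine the smallest possible size of this eigenvalue. Under exact collinearity it is $(d/\sqrt n)^{3/4+o_P(1)}$. (iii) For $n^{1/2+\epsilon}\le d=o(n)$, projection changes the rate of $s$-sparse Copula Component Analysis from $\sqrt{s\log d/n}$ to a worst case of exactly $\min(1,s\sqrt{\log d/n})$. The resulting inconsistency persists for nearly exponentially large $d$.

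## 1 Introduction

In this paper we ask whether the positive semidefinite matrix nearest to a rank-based correlation matrix, in the elementwise maximum norm, retains its principal components. We show that it need not, and we quantify the failure.

Suppose that $X\in\mathbb R^d$ becomes $N_d(0,\Sigma)$ after unknown increasing transformations of its coordinates, where $\Sigma$ is a correlation matrix. Copula Component Analysis (COCA), due to Han and Liu (2014), estimates the leading eigenvector $\theta_1$ of $\Sigma$ by the leading sparse eigenvector of the sine-transformed Spearman matrix $\widehat R$. This matrix can be indefinite. In their Section 3.2.5, Han and Liu therefore consider

$$\widetilde R\in\arg\min_{M\succeq0}\|M-\widehat R\|_{\max},\tag{1.1}$$

and advise that it can always be substituted for $\widehat R$. The same repair is used for graphical models (Zhao, Roeder and Liu, 2014; J. Fan et al., 2017) and for regression with noisy covariates (Datta and Zou, 2017).

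The justification is the triangle inequality $\|\widetilde R-\Sigma\|_{\max}\le2\|\widehat R-\Sigma\|_{\max}$. For an $s$-sparse eigenvector it gives the rate $s\sqrt{\log d/n}$, which Han and Liu proved for $\widehat R$. Mitra and Zhang (2014) improved the rate for $\widehat R$ to $\sqrt{s\log d/n}$, and bounded its spectral error by order $\sqrt{d/n}$. Since $\widetilde R$ modifies $\widehat R$ as little as possible, one might expect these improvements to carry over.

They do not. Suppose that a few latent variables are nearly collinear. Ranks do not respect this linear relation, so the corresponding combination of columns of $\widehat R$ contains noise of order $n^{-1/2}$ in almost every coordinate. Removing that noise would restore positive semidefiniteness. In the maximum norm it is cheaper to keep part of the noise and add a large common factor that accounts for it. The minimizer in (1.1) need not be unique, but every minimizer must contain such a factor.

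The closest earlier results are the upper bounds just mentioned and those of Wegkamp and Zhao (2016), who project in a general norm and control the error in that same norm. R. Fan et al. (2019) remark that max-norm projection may lose efficiency in practice. Soloff, Guntuboyina and Jordan (2020) prove that a different correct constraint, nonnegativity of partial correlations, can inflate the top eigenvalue when $d$ is proportional to $n$. We know of no earlier lower bound for the spectral error of (1.1). Our results have three features: (i) They hold for all minimizers at once, including one selected with knowledge of $\Sigma$; (ii) They apply at dimensions far below $n$; (iii) For $d=o(n)$ they come with matching upper bounds.

Section 2 reviews the estimators and their known guarantees. Section 3 gives the models and two deterministic lemmas. Section 4 states the main results, and Section 5 evaluates them in examples. Section 6 concludes, and the appendices contain the proofs.

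## 2 Background

We first fix notation. For a matrix $M$, we write $\|M\|_{\max}$ for its largest absolute entry, $\|M\|_2$ for its spectral norm, and $M_{IJ}$ for a submatrix. For symmetric $M$, $\Lambda_{\max}(M)$ is the largest eigenvalue. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$. The number of nonzero entries of $v$ is $\|v\|_0$, the all-ones vector is $\mathbf 1$, and $x_+=\max(x,0)$.

Limits are taken as $n,d\to\infty$, and $\Sigma$ and $s$ may depend on $n$. "With high probability" means with probability tending to one. Throughout,

$$\ell:=\sqrt{2\log d/n}\to0 .$$

### 2.1 Rank-based Correlation Matrices

We observe $n$ independent copies of $X$. Their ranks are those of the latent Gaussian observations $(Z_{ij})$. Let $\widehat\rho_{jk}$ and $\widehat\tau_{jk}$ be the sample Spearman and Kendall coefficients. All our results hold, with the same constants, for both of the choices

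$$\widehat R_{jk}=2\sin(\pi\widehat\rho_{jk}/6)\qquad\text{and}\qquad\widehat R_{jk}=\sin(\pi\widehat\tau_{jk}/2).$$

Put $\Delta:=\widehat R-\Sigma$. The population Spearman matrix $O$ has entries $O_{jk}=(6/\pi)\arcsin(\Sigma_{jk}/2)$.

**Lemma 2.1** (Liu et al., 2012; Mitra and Zhang, 2014, Theorems 1 and 2). *There is an absolute constant $C_0$ such that:*

*(a) $\|\Delta\|_{\max}\le C_0\ell$ with high probability;*

*(b) $\mathbb E\|\Delta_{SS}\|_2\le C_0\lambda_1(\sqrt{|S|/n}+|S|/n)$ for each deterministic set $S$;*

*(c) if $s\log d\le n$, then $\max_{|S|\le2s}\|\Delta_{SS}\|_2\le C_0\lambda_1\sqrt s\,\ell$ with high probability.*

### 2.2 COCA and the Max-Norm Projection

For symmetric $A$, let $\delta(A):=\min_{M\succeq0}\|M-A\|_{\max}$, and write $\delta:=\delta(\widehat R)$. For $\gamma\ge1$ define

$$\mathcal P_\gamma:=\{M\succeq0:\|M-\widehat R\|_{\max}\le\gamma\delta\},\qquad L_\gamma:=\min_{M\in\mathcal P_\gamma}\Lambda_{\max}(M).$$

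Thus $\mathcal P_1$ is the set of solutions of (1.1), which we call projections, and $\mathcal P_\gamma$ is the set of $\gamma$-approximate solutions.

Let $\Theta_s(M)$ be the set of maximizers of $v^TMv$ over unit vectors with $\|v\|_0\le s$. The COCA estimators are the elements of $\Theta_s(\widehat R)$. If $\|\theta_1\|_0\le s\le n/\log d$, then with high probability

$$|\sin\angle(\widetilde\theta,\theta_1)|\le\frac{C\lambda_1}{\lambda_1-\lambda_2}\sqrt s\,\ell\qquad\text{for }\widetilde\theta\in\Theta_s(\widehat R),\tag{2.1}$$

$$|\sin\angle(\widetilde\theta,\theta_1)|\le\frac{4C_0}{\lambda_1-\lambda_2}\,s\ell\qquad\text{for }\widetilde\theta\in\Theta_s(M),\ M\in\mathcal P_1.\tag{2.2}$$

The first bound is the consequence of Lemma 2.1(c) drawn by Mitra and Zhang (2014). The second is the deterministic inequality (B.13) of Han and Liu (2014), namely $|\sin\angle(\widetilde\theta,\theta_1)|\le2s\|M-\Sigma\|_{\max}/(\lambda_1-\lambda_2)$, combined with Lemma 2.1(a).

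## 3 Methods

In this section we define the models and then describe the geometry of the projection.

### 3.1 Models

A toy example shows the mechanism. Let

$$A_0=\begin{pmatrix}0&0\\0&I_k\end{pmatrix},\qquad A=\begin{pmatrix}0&x\mathbf 1^T\\x\mathbf 1&I_k\end{pmatrix},\qquad x=n^{-1/2}.$$

The target $A_0$ is at max-norm distance $x$ from $A$. The positive semidefinite matrix $A_0+(x/2)\mathbf 1\mathbf 1^T$ is at distance only $x/2$. So every projection $M$ of $A$ has $M_{11}\le x/2$ and $M_{1j}\ge x/2$ for $j>1$, which forces $\Lambda_{\max}(M)\ge kx/2$. When $\sqrt n\ll k\ll n$ this diverges, although $\|A-A_0\|_2=\sqrt{k/n}\to0$.

#### 3.1.1 The Near-Collinearity Model

**Definition 3.1.** Fix $K>1$. A correlation matrix $\Sigma$ belongs to $\mathcal N(K)$ if:

- $1/K\le\lambda_{d-1}\le\lambda_1\le K$;
- $\lambda_d$ has an eigenvector $u$ whose support $Q$ has at most $K$ elements;
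- $|\Sigma_{jk}|\le1-1/K$ for distinct $j,k\in Q$.

The variables in $Q$ may be correlated with the others. We normalize $\|u\|_1=1$ and define

$$a:=u^T\Sigma u,\qquad\sigma^2:=\frac{\pi^2}{9}u^TOu,\qquad D:=\frac{d}{na+\sqrt n},\qquad t:=\sigma\sqrt{\frac{2\log D}{n}},\tag{3.1}$$

where $t$ is used only when $D\to\infty$. Note that $\lambda_d/K\le a\le\lambda_d$.

The number $\sigma$ is bounded away from zero even when $a=0$. Indeed, the arcsine series writes $O_{QQ}$ as a combination, with positive coefficients, of all odd Hadamard powers of $\Sigma_{QQ}$. Each power is positive semidefinite, and some power depending only on $K$ dominates $I/2$.

#### 3.1.2 A Sparse COCA Model

For $0\le a\le1/12$, let $T_a$ be the $3\times3$ correlation matrix with off-diagonal entries $-(1-3a)/2$. Its eigenvalues are $3a$, with eigenvector $\mathbf 1$, and $3(1-a)/2$, twice. Set

$$\Sigma(a):=\operatorname{diag}\left(T_a,\begin{pmatrix}1&3/4\\3/4&1\end{pmatrix},I_{d-5}\right).\tag{3.2}$$

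This matrix is in $\mathcal N(4)$, with $u=(1,1,1,0,\dots,0)^T/3$ and $u^T\Sigma(a)u=a$. It has $\lambda_1=7/4$ and $\lambda_2\le3/2$, and $\theta_1$ is supported on $\{4,5\}$.

### 3.2 Geometry of the Projection

The first lemma converts a small distance to the cone into a large eigenvalue.

**Lemma 3.1.** *Let $M\succeq0$, $\|M-A\|_{\max}\le x$ and $\|u\|_1=1$. For every index set $S$,*

$$\sum_{j\in S}\big(|(Au)_j|-x\big)_+^2\le(u^TAu+x)\,\Lambda_{\max}(M_{SS}).$$

*Proof.* Let $y$ equal $Mu$ on $S$ and zero elsewhere. The left side is at most $\|y\|_2^2$. By Cauchy–Schwarz,
$$\|y\|_2^4=(y^TMu)^2\le(y^TMy)(u^TMu)\le\Lambda_{\max}(M_{SS})\|y\|_2^2\,(u^TAu+x).\qquad\square$$

The second lemma describes the projection when there is one negative eigenvalue. Part (a) is the classical reverse Cauchy–Schwarz inequality. Part (b) is semidefinite duality with a rank-one certificate. The proof is in Section B.1.

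**Lemma 3.2.** *Let $A$ be symmetric and positive semidefinite on some hyperplane through the origin.*

*(a) If $w^TAw<0$, then $A-Aww^TA/(w^TAw)\succeq0$.*

*(b) If $A\not\succeq0$, then $\delta(A)=\max_{w\ne0}(-w^TAw)/\|w\|_1^2$. Any maximizer $w$ satisfies $|(Aw)_j|\le\delta(A)\|w\|_1$ for all $j$, with equality on its support. Every projection $M$ of $A$ satisfies*

$$M_{jk}=A_{jk}+\delta(A)\operatorname{sign}(w_jw_k)\qquad\text{whenever }w_jw_k\ne0.$$

## 4 Theoretical Properties

In this section we determine the distance to the cone, then the spectrum of the projections, and finally their effect on COCA.

### 4.1 Distance to the Positive Semidefinite Cone

**Theorem 4.1.** *Let $\Sigma\in\mathcal N(K)$, $d=o(n)$ and $D\to\infty$. Then*

$$\delta=(1+o_P(1))\frac{t^2}{a+2t}.$$

*Proof.* We evaluate the maximum in Lemma 3.2(b) using the tail profile of the coordinates of $\widehat Ru$. See Section B.3. □

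### 4.2 Spectrum of the Projected Matrix

In the model $\mathcal N(K)$ with $d=o(n)$, Lemma 2.1(b) gives $\|\widehat R-\Sigma\|_2=o_P(1)$, whatever the value of $a$. Our main theorem shows that $D$ decides whether this survives projection.

**Theorem 4.2.** *Let $\Sigma\in\mathcal N(K)$ and $d=o(n)$, and fix $\gamma\ge1$.*

*(i) If $D\to0$, then $\max_{M\in\mathcal P_\gamma}\|M-\Sigma\|_2=o_P(1)$.*

*(ii) If $D\to\infty$, then*

$$\frac{\log L_\gamma}{\log D}=\left(1-\frac{\gamma^2t^2}{(a+2t)^2}\right)_++o_P(1).$$

*In particular $L_1\ge D^{3/4+o_P(1)}$. If $\lambda_d=O(n^{-1/2})$, then $L_1=(d/\sqrt n)^{3/4+o_P(1)}$.*

*(iii) If $D\to\infty$ and $\sqrt n\,a/\log D\to\infty$, then*

$$L_\gamma=(1+o_P(1))\frac{\sigma^2d}{na}.$$

*Proof.* The lower bounds combine Lemma 3.1 with Theorem 4.1. The upper bounds come from an explicit element of $\mathcal P_\gamma$. See Section B.4. □

The spurious eigenvector is delocalized, so it misses any sparse principal component.

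**Corollary 4.1.** *Under the conditions of Theorem 4.2(ii), every leading unit eigenvector $v$ of every $M\in\mathcal P_1$ satisfies $\|v\|_\infty\le D^{-3/4+o_P(1)}$, uniformly. If $\|\theta_1\|_0\le D$, then $|v^T\theta_1|=o_P(1)$, uniformly.*

*Proof.* Each row of $M$ has Euclidean norm at most $\|\widehat R\|_2+\delta\sqrt d=O_P(\sqrt{\log D})$. Now use $v=Mv/\Lambda_{\max}(M)$ and $\|\theta_1\|_1\le\sqrt D$. □

**Remark 4.1.** When $a=o(t)$, the exponent in part (ii) is $(1-\gamma^2/4)_+$. Solving (1.1) within any fixed factor below two therefore still produces a diverging eigenvalue.

**Remark 4.2.** Rescaling $M\in\mathcal P_1$ to unit diagonal changes each entry by at most $\delta$. Hence every max-norm nearest *correlation* matrix lies in $\mathcal P_2$. Its top eigenvalue diverges whenever $D\to\infty$ and $a/t$ stays bounded away from zero.

### 4.3 COCA after Projection

The next theorem shows that a sparsity constraint does not remove the spurious component. It allows $d$ to be much larger than $n$.

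**Theorem 4.3.** *There is an absolute constant $a_0>0$ with the following property. Fix $\epsilon>0$. Let $\Sigma=\Sigma(a)$, $\log d=o(n)$ and $2\le s\le n/\log d$, and assume one of:*

*(A1) $d\ge n^{0.95}$ and $0\le a\le a_0$, in which case put $k=d^{0.55}$;*

*(A2) $n^{1/2+\epsilon}\le d\le n^{0.95}$ and $0\le a\le n^{-1/2}$, in which case put $k=n^{(1+\epsilon)/2}$.*

*Then with high probability, for all $M\in\mathcal P_1$ and all $\widetilde\theta\in\Theta_s(M)$,*

$$|\widetilde\theta^T\theta_1|\le\frac{C(a+\ell)}{\min(s,k)\,\ell^2},$$

*where $C$ depends only on $\epsilon$.*

*Proof.* Under (A1), $\widehat R$ can have many negative eigenvalues, so Lemma 3.2 does not apply. We bound $\delta$ by constructing a Gram matrix from the rank vectors. See Section B.5. □

In both cases $k\ell\to\infty$. Taking $a=1/n$ therefore gives the following conclusion throughout the range $d\ge n^{1/2+\epsilon}$, $\log d=o(n)$. If

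$$s\log d\ll n\ll s^2\log d,$$

then COCA is consistent by (2.1), while COCA applied to any projection is asymptotically orthogonal to $\theta_1$.

When $n\gg s^2\log d$, the projected estimator is consistent by (2.2). The next theorem shows that this bound gives its exact worst-case rate.

**Theorem 4.4.** *Fix $\epsilon>0$, and let $n^{1/2+\epsilon}\le d=o(n)$ and $3\le s\le n/\log d$. There are positive definite correlation matrices with $\lambda_1\le2$, $\lambda_1-\lambda_2\ge1/4$ and $\|\theta_1\|_0\le s$ such that, with high probability, for all $M\in\mathcal P_1$ and all $\widetilde\theta\in\Theta_s(M)$,*

$$c\min(1,s\ell)\le|\sin\angle(\widetilde\theta,\theta_1)|\le C\min(1,s\ell).$$

*Here $c>0$ depends only on $\epsilon$, and $C$ is absolute.*

*Proof.* We arrange that the maximizer in Lemma 3.2(b) has prescribed signs on the support of $\theta_1$. Every projection then adds the same rank-one matrix to that block. See Section B.6. □

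### 4.4 Discussion on Safe Alternatives

The damage comes from the choice of norm, and it can be avoided.

(i) COCA does not need a positive semidefinite input. If an algorithm requires one, adding a multiple of the identity leaves $\Theta_s(\widehat R)$ unchanged.

(ii) For $d\le n$ and bounded $\lambda_1$, one can project in the norm $\max(\|\cdot\|_{\max}/\sqrt{\log d},\|\cdot\|_2/\sqrt d)$. This is a semidefinite program. By the triangle inequality, as in Wegkamp and Zhao (2016), it preserves both the entrywise and the spectral rate.

(iii) The normal-score correlation matrix is positive semidefinite by construction. Zhao (2026) proves entrywise and sparse spectral bounds for it.

## 5 Examples

In this section we evaluate the theorems. The values below are asymptotic calculations, not simulations.

First take $d=n^{0.9}$ and $\Sigma\in\mathcal N(K)$. In every row of the table, $\|\widehat R-\Sigma\|_2=O_P(n^{-0.05})$.

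| Order of $\lambda_d$ | Distance $\delta$ | Least top eigenvalue $L_1$ |
|---|---|---|
| $1$ | $0$ with high probability | $\lambda_1+o_P(1)$ |
| $n^{-0.25}$ | $n^{-0.75+o_P(1)}$ | $n^{0.15+o_P(1)}$ |
| $n^{-0.45}$ | $n^{-0.55+o_P(1)}$ | $n^{0.35+o_P(1)}$ |
| $n^{-0.5}$ or less | $n^{-0.5+o_P(1)}$ | $n^{0.30+o_P(1)}$ |

In the second row, the projection moves every entry by far less than $n^{-1/2}$, yet it creates a diverging eigenvalue. The last two rows show that the damage is not monotone in $\lambda_d$.

Second, the condition number need not diverge. Fix a small $\eta>0$, and take $\Sigma(a)$ with $a=\eta^2$, $d=n^2$ and $s=\lfloor\eta n/\log d\rfloor$. COCA has error $O(\sqrt\eta)$ by (2.1). After projection, its inner product with $\theta_1$ is $O(\eta)$ by Theorem 4.3.

For $\Sigma(0)$ we have $\sigma^2\approx0.0127$. Because this constant is small, we expect the effect to be visible only when $D$ is large.

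## 6 Conclusion

We have studied the principal components of max-norm projected rank correlation matrices. Our findings are: (i) One near-collinearity forces a diverging eigenvalue into every projection when $n\lambda_d+\sqrt n\ll d\ll n$; (ii) The distance to the cone and the least size of this eigenvalue have explicit asymptotics; (iii) Projection raises the worst-case sample size required by COCA from order $s\log d$ to order $s^2\log d$. For $d\gg n$ we have proved inconsistency, but we have not determined the exact distance or the exact rate.

## A Supporting Inequalities

Let $\psi:=\sqrt{12}(\Phi-1/2)$. This function is Lipschitz, and it maps a standard Gaussian variable to a uniform variable on $[-\sqrt3,\sqrt3]$. Also $\mathbb E\psi(Z_{1j})\psi(Z_{1k})=O_{jk}$. Write $\widehat R_{jk}=F(\widehat r_{jk})$, where $\widehat r$ is $\widehat\rho$ or $\widehat\tau$ and $F$ is the corresponding sine link.

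**Lemma A.1.** *For independent coordinates $j,k$, put*
$$\varepsilon_{jk}:=F'(0)\widehat r_{jk}-\frac\pi{3n}\sum_i\psi(Z_{ij})\psi(Z_{ik}).$$
*Then $\mathbb E\varepsilon_{jk}^2=O(n^{-2})$. Uniformly over all such pairs, both $\varepsilon_{jk}$ and $\widehat R_{jk}-F'(0)\widehat r_{jk}$ are $O_P(\ell^2)$.*

*Proof.* Kendall's coefficient is a U-statistic of order two. Up to a deterministic error $O(1/n)$, Spearman's coefficient is the U-statistic with kernel $3\operatorname{sign}(Z_{1j}-Z_{2j})\operatorname{sign}(Z_{1k}-Z_{3k})$ (Hoeffding, 1948). Under independence, their linear Hoeffding terms are respectively $2/3$ and $1$ times $n^{-1}\sum_i\psi(Z_{ij})\psi(Z_{ik})$.

The other terms are completely degenerate U-statistics $U$ of order $m\in\{2,3\}$ with bounded kernels. These satisfy $\mathbb P(n^{m/2}|U|>x)\le C\exp(-cx^{2/m})$ (Arcones and Giné, 1993, Proposition 2.3). Integration and a union bound give the claims on $\varepsilon_{jk}$. The last claim follows from $F(r)=F'(0)r+O(|r|^3)$ and Lemma 2.1(a). □

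**Lemma A.2.** *Let $\xi_i$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let $|h_i|\le2$ be constants with $\|h\|_2^2/n$ bounded away from zero, and put $Y=\sum_{i\le n}h_i\xi_i/\|h\|_2$. If $x\to\infty$ and $x=o(\sqrt n)$, then both $\mathbb P(|Y|>x)$ and $\mathbb E(|Y|-x)_+^2$ equal $\exp\{-(1+o(1))x^2/2\}$.*

*Proof.* The inequality $\sinh(y)/y\le e^{y^2/6}$ gives $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$, and hence both upper bounds. The lower bound on the probability is Kolmogorov's lower exponential inequality for bounded summands (Stout, 1974, Theorem 5.2.2). Finally, $\mathbb E(|Y|-x)_+^2\ge\mathbb P(|Y|>x+1)$. □

**Lemma A.3.** *Let $x\in\mathbb R^n$ be a uniformly random rank vector, centered and scaled to unit Euclidean norm. Then $\mathbb Ee^{h^Tx}\le e^{\nu\|h\|_2^2/2}$ for all $h$, where $\nu=(n+1)/(n(n-1))$.*

*Proof.* Realize the ranks as those of $\xi=(\xi_1,\dots,\xi_n)$ from Lemma A.2. The means of uniform order statistics give $x=\sqrt\nu\,\mathbb E(\xi\mid\text{ranks})$. Apply conditional Jensen. □

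## B Main Proofs

### B.1 Proof of Lemma 3.2

*Proof.* (a) Given $x$, put $x'=x-w(x^TAw)/(w^TAw)$. The quadratic form in question takes the value $x'^TAx'$ at $x$, and $x'^TAw=0$. If that value were negative, $A$ would be negative definite on the plane spanned by $w$ and $x'$. This plane meets the given hyperplane nontrivially, a contradiction.

(b) Let $\delta_0>0$ be the maximum and $w$ a maximizer. The function $x^TAx+\delta_0\|x\|_1^2$ is nonnegative and vanishes at $w$. Its one-sided derivatives along the coordinate axes give $\|Aw\|_\infty\le\delta_0\|w\|_1$. Equality holds on the support of $w$ because $w^TAw=-\delta_0\|w\|_1^2$.

The matrix in (a) is therefore within $\delta_0$ of $A$. Conversely, every $M\succeq0$ satisfies
$$\sum_{j,k}w_jw_k(M-A)_{jk}\ge\delta_0\|w\|_1^2.$$
Thus $\|M-A\|_{\max}\ge\delta_0$, and equality forces the stated entries. □

### B.2 The Noise in the Collinear Direction

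Define $b_j:=(\widehat Ru)_j=(\Delta u)_j$ for $j\notin Q$, and $b_j:=0$ for $j\in Q$. Put

$$H(x):=\sum_j(|b_j|-x)_+^2.$$

Note that $\sqrt{H(x)}$ is the Euclidean distance from $b$ to a cube, so it is a 1-Lipschitz function of $b$.

**Lemma B.1.** *Under the conditions of Theorem 4.1, $H(0)=(1+o_P(1))\sigma^2d/n$. For fixed $\beta$,*

$$\frac{H(\beta t)}{a+t}=D^{1-\beta^2+o_P(1)}\quad\text{if }0\le\beta<1,\qquad\frac{H(\beta t)}{a+t}=o_P(1)\quad\text{if }\beta>1.$$

*Proof.* As in Mitra and Zhang (2014), we compare with the linear term for independent coordinates and then use Gaussian concentration.

Let $Z\sim N_d(0,\Sigma)$. For $j\notin Q$, let $\zeta_j=\mathbb E(Z_j\mid Z_Q)$ and $\varrho_j^2=\operatorname{Var}\zeta_j$. The covariance of $\zeta$ has rank and norm at most $K$, so $\sum_j\varrho_j^2\le K^2$. If $\varrho_j^2\le1/2$, put $Z'_j=(Z_j-\zeta_j)/\sqrt{1-\varrho_j^2}$. Otherwise let $Z'_j$ be a fresh standard Gaussian. Then $Z'$ is Gaussian, is independent of $Z_Q$, has standard margins, and has covariance of norm at most $2K$. Make this construction for each observation.

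Fix $k\in Q$ and $j\notin Q$. Let $\widehat r$ and $r$ be the sample and population rank correlations of $(Z_k,Z_j)$, and let $\widehat r'$ be the sample rank correlation of $(Z_k,Z'_j)$. Since $|r|\le|\Sigma_{kj}|\le\varrho_j$,

$$\Delta_{kj}=F'(0)(\widehat r-r)+O\big(\varrho_j|\widehat r-r|+|\widehat r-r|^2\big),\qquad\mathbb E|\widehat r-r|^4=O(n^{-2}).$$

Up to $O(1/n)$, the difference $\widehat r-\widehat r'$ is a U-statistic with mean $r$ and bounded kernel. The kernel vanishes unless $Z_j$ and $Z'_j$ order some pair of its arguments differently. For one pair this has probability $\arcsin(\varrho_j)/\pi$ when $\varrho_j^2\le1/2$, and probability $O(\varrho_j)$ in every case. The variance is therefore $O(\varrho_j/n)$.

Now define

$$h_i=\frac\pi3\sum_{k\in Q}u_k\psi(Z_{ik}),\qquad\widetilde b_j=\frac1n\sum_ih_i\psi(Z'_{ij})\quad(j\notin Q),\tag{B.1}$$

and $\widetilde b_Q=0$. The preceding bounds and Lemma A.1, applied to $\widehat r'$, give

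$$\mathbb E\|b-\widetilde b\|_2^2\le C\sum_{j\notin Q}\Big(\frac{\varrho_j}n+\frac1{n^2}\Big)=O(\sqrt d/n)=o(t).$$

Let $\widetilde H$ be defined from $\widetilde b$, and condition on the columns in $Q$. We have $|h_i|\le2$ and $\|h\|_2^2/n=\sigma^2+o_P(1)$. As a function of the standard Gaussians generating $(Z'_{ij})$, $\sqrt{\widetilde H(x)}$ has Lipschitz constant $O(n^{-1/2})$. By the Gaussian Poincaré inequality, its conditional variance is $O(1/n)$. Thus, for any deterministic sequence $x$,

$$\sqrt{H(x)}=\sqrt{\mathbb E(\widetilde H(x)\mid h)}+o_P(\sqrt t).$$

At $x=0$ the conditional mean is $(1+o_P(1))\sigma^2d/n$. At $x=\beta t$ with $\beta>0$, it is $(d/n)D^{-\beta^2+o_P(1)}$ by Lemma A.2. Since $d/(n(a+t))=D^{1+o(1)}$, the lemma follows. □

### B.3 Proof of Theorem 4.1

*Proof.* We have $a\le d/(nD)\to0$ and $\widehat a:=u^T\widehat Ru=a+O_P(n^{-1/2})=a+o_P(t)$. With high probability,

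$$\|\widehat R\|_2\le2K,\qquad v^T\widehat Rv\ge\|v\|_2^2/(2K)\quad\text{for all }v\perp u.\tag{B.2}$$

So Lemma 3.2 applies. By Lemma B.1 we can choose $t_\pm=(1\pm\epsilon_n)t$, with deterministic $\epsilon_n\to0$ slowly enough that $H(t_+)=o_P(a+t)$ and $H(t_-)/(a+t)\to\infty$ in probability.

*Lower bound.* Let $k$ be the number of indices with $|b_j|>t_-$. Since $\sqrt{H(t_-)}\le\sqrt{H(t_+)}+t\sqrt k$, we have $kt^2/(a+t)\to\infty$ in probability.

Put $m=1+a/t$. Let $y_j=-(m/k)\operatorname{sign}(b_j)$ on these indices, and $y_j=0$ elsewhere. Then $\|y\|_2^2=m^2/k=o_P(a+t)$ and $\|u+y\|_1=(a+2t)/t$. Moreover,

$$-(u+y)^T\widehat R(u+y)\ge-\widehat a+2mt_--2K\|y\|_2^2=(1+o_P(1))(a+2t).$$

Lemma 3.2(b) gives

$$\delta\ge(1+o_P(1))\,t^2/(a+2t).\tag{B.3}$$

*Upper bound.* Let $w$ be a maximizer in Lemma 3.2(b). By (B.2) it is not orthogonal to $u$, so we can scale it to $w=u+v$ with $v\perp u$. Then $v^T\widehat Ru=v^T\Delta u$, and

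$$0>w^T\widehat Rw\ge\widehat a-2\|\Delta\|_2\|v\|_2+\|v\|_2^2/(2K).$$

Hence $\|v\|_2=o_P(1)$. Put $W=\|w\|_1$ and $p=\|w_Q\|_1=1+o_P(1)$. Splitting each $|b_j|$ at the level $t_+$ gives

$$|v^T\Delta u|\le t_+(W-p)+\sqrt{H(t_+)}\,\|v\|_2+o_P(n^{-1/2}),$$

where the last term comes from the coordinates in $Q$. We also have $2\sqrt{H(t_+)}\|v\|_2\le4KH(t_+)+\|v\|_2^2/(4K)$. Therefore

$$-\delta W^2=w^T\widehat Rw\ge a+2t-2t_+W+\frac{\|v\|_2^2}{4K}-o_P(a+t).$$

Completing the square yields

$$\frac{(\delta W-t_+)^2}\delta+\frac{\|v\|_2^2}{4K}\le\frac{t_+^2}\delta-(a+2t)+o_P(a+t).\tag{B.4}$$

The left side is nonnegative, so $\delta\le(1+o_P(1))t^2/(a+2t)$. □

We record two consequences. By (B.3), the right side of (B.4) is $o_P(a+t)$. Hence

$$\delta W=(1+o_P(1))t,\qquad\delta W^2=(1+o_P(1))(a+2t),\qquad\|v\|_2^2=o_P(a+t).\tag{B.5}$$

Since $\|(\widehat Ru)_Q\|_2=O_P(a+n^{-1/2})$, the vector $g:=\widehat Rw$ satisfies

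$$\|g-b\|_2^2=o_P(a+t).\tag{B.6}$$

In particular $\|g\|_2=o_P(1)$.

### B.4 Proof of Theorem 4.2

*Proof.* *Part (i).* The event (B.2) still has high probability. For $x=\alpha u+v$ with $v\perp u$, we have $\alpha^2\le K\|x\|_2^2$ and
$$x^T\widehat Rx\ge\alpha^2(\widehat a-2K\|\Delta\|_2^2).$$
Adding a multiple of the identity thus shows $\delta\le K(2K\|\Delta\|_2^2-\widehat a)_+$.

Here $\|\Delta\|_2^2=O_P(d/n)=o_P(a+n^{-1/2})$. So with high probability $\delta\le K(Y/\sqrt n-a/2)_+$ for some nonnegative $Y=O_P(1)$. It follows that

$$d\delta=D(na+\sqrt n)\delta\le DK(2Y+1)Y=o_P(1).$$

Every $M\in\mathcal P_\gamma$ satisfies $\|M-\Sigma\|_2\le\gamma d\delta+\|\Delta\|_2$, which proves (i).

*Lower bounds in (ii) and (iii).* Passing to subsequences, assume $\gamma t/(a+2t)\to\beta$. Then $\gamma\delta/t\to\beta$ in probability. Lemma 3.1 gives

$$H(\gamma\delta)\le(\widehat a+\gamma\delta)L_\gamma.$$

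If $\beta<1$, Lemma B.1 yields $L_\gamma\ge D^{1-\beta'^2+o_P(1)}$ for each $\beta'\in(\beta,1)$. If $\beta\ge1$, the diagonal entries give $L_\gamma\ge1-\gamma\delta$, which suffices.

Under (iii), $t=o(a)$ and $\sqrt n\,\delta=o_P(1)$. Thus $\widehat a+\gamma\delta=(1+o_P(1))a$, and
$$\sqrt{H(\gamma\delta)}\ge\sqrt{H(0)}-\gamma\delta\sqrt d=(1+o_P(1))\sigma\sqrt{d/n}.$$
This is the required lower bound.

*Upper bounds.* Take $w,W,p,g$ from Section B.3. By Lemma 3.2, $\widehat R+gg^T/(\delta W^2)\in\mathcal P_1$. By (B.5), (B.6) and Lemma B.1, its top eigenvalue is at most
$$(1+o_P(1))\frac{\sigma^2d}{n(a+2t)}.$$
This proves (iii), and also (ii) when $\beta=0$.

Suppose $\beta>0$, and fix $0<\beta_1<\beta_2<\min(\beta,1)$. Let $J=\{j\notin Q:|g_j|\le\beta_2t\}$. With high probability $\beta_2t<\delta W$, so $w_J=0$ by Lemma 3.2(b). Write $g=g'+g''$, with $g'$ supported on $J^c$ and $g''$ on $J$. Let $z$ equal $\operatorname{sign}(w)$ on $Q$ and zero elsewhere. Define

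$$A=\widehat R-\frac{zg''^T+g''z^T}p,\qquad M=A+\frac{g'g'^T}{\delta W^2}.$$

Since $z^Tw=p$ and $g''^Tw=0$, we have $Aw=g'$ and $w^TAw=-\delta W^2$. Since $\|A-\Sigma\|_2=o_P(1)$, the matrix $A$ is positive definite on $u^\perp$ with high probability. Lemma 3.2(a) then gives $M\succeq0$.

The entries of $M-\widehat R$ are at most $\delta$ in absolute value on $J^c\times J^c$. They are at most $\beta_2t/p$ on $Q\times J$ and its transpose, and they vanish elsewhere. With high probability $\beta_2t/p\le\gamma\delta$, so $M\in\mathcal P_\gamma$.

For $j\notin Q\cup J$ we have $|g_j|\le\beta_2(|g_j|-\beta_1t)/(\beta_2-\beta_1)$. Hence
$$\|g'\|_2\le C\big(\sqrt{H(\beta_1t)}+\|g-b\|_2\big),$$
with $C$ depending on $\beta_1,\beta_2$. By (B.5), (B.6) and Lemma B.1, $\Lambda_{\max}(M)\le D^{1-\beta_1^2+o_P(1)}$. Letting $\beta_1\uparrow\min(\beta,1)$ proves (ii). □

### B.5 Proof of Theorem 4.3

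We begin with some constants. Let $V=\{1,\dots,5\}$ and $G=(\pi/3)O_{VV}^{1/2}-\Sigma_{VV}^{1/2}$.

At $a=0$, the off-diagonal entries of the first block of $O$ are $-(6/\pi)\arcsin(1/4)\approx-0.482584$. The corresponding block of $G$ has eigenvalue $0.1954$ on $\mathbf 1$ and $0.0503$ on $\mathbf 1^\perp$, to four decimals. Its rows have norm $0.1201$, and differences of its rows have norm $0.0712$. The second block of $G$ has eigenvalues $0.0561$ and $0.0399$. Also $\sigma\approx0.1128$.

By continuity there is $a_0\in(0,1/12]$ such that, for $a\le a_0$,

$$\sigma>0.112,\qquad\|G_{i*}\|_2<0.121,\quad\|G_{i*}-G_{i'*}\|_2<0.08\quad(i,i'\le3),\qquad\|G_{4*}\|_2,\|G_{5*}\|_2<0.06.\tag{B.7}$$

**Lemma B.2.** *If $\Sigma=\Sigma(a)$, $a\le a_0$ and $\log d=o(n)$, then $\delta\le0.07\ell$ with high probability.*

*Proof.* Let $x_j\in\mathbb R^n$ be the centered rank vector of column $j$, scaled to unit norm, so that $\widehat\rho_{jk}=x_j^Tx_k$. Let $A$ have unit diagonal, $A_{VV}=\Sigma_{VV}$, and all other entries $(\pi/3)x_j^Tx_k$. Lemmas 2.1(b) and A.1 give $\|\widehat R-A\|_{\max}=o_P(\ell)$ for both choices of $\widehat R$. It suffices to find a Gram matrix within $r:=0.0695\ell$ of $A$.

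Let $X=(x_1,\dots,x_5)$ and $P=X(X^TX)^{-1/2}$. This is well defined with high probability, because $X^TX-O_{VV}=o_P(1)$. Let $y_1,\dots,y_5$ be the columns of $P\Sigma_{VV}^{1/2}$, whose Gram matrix is $\Sigma_{VV}$. For $i\le5<j$ put

$$e_{ij}=\Big(\frac\pi3x_i-y_i\Big)^Tx_j=\widehat G_{i*}P^Tx_j,\qquad\widehat G=\frac\pi3(X^TX)^{1/2}-\Sigma_{VV}^{1/2}.$$

With high probability $\widehat G$ satisfies the bounds in (B.7). Condition on such an $X$. The remaining $x_j$ are independent and satisfy Lemma A.3. Put $\kappa=\pi/3-1<0.0472$. We claim that with high probability, for all distinct $j,k>5$ and all $i,i'\le3$,

$$|e_{ij}|\le2r,\qquad|e_{ij}-e_{i'j}|\le2r,\qquad|e_{4j}|,|e_{5j}|\le r,\tag{B.8}$$

$$\kappa|x_j^Tx_k|\le r,\qquad\kappa|x_j^Tx_k|+\tfrac12(|e_{ij}|+|e_{i'k}|)\le2r.\tag{B.9}$$

Lemma A.3 gives $\mathbb P(|h^Tx_j|>c\ell)\le2d^{-(1+o(1))c^2/\|h\|_2^2}$. Union bounds then prove (B.8), and also the first inequality in (B.9), since $(0.0695/0.0472)^2>2$.

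For the second inequality, consider $Y=\pm\kappa x_j^Tx_k+f^Tx_j+f'^Tx_k$ with $\|f\|_2,\|f'\|_2\le0.0605$. Integrating first in $x_k$ and then in $x_j$ gives

$$\mathbb Ee^{\lambda Y}\le\exp\left\{\frac{\nu\lambda^2}2\Big(\kappa^2+\|f'\|_2^2+\|f\pm\nu\lambda\kappa f'\|_2^2\Big)\right\}.$$

For $\lambda=O(n\ell)$ we have $\nu\lambda\to0$. Also $\kappa^2+2(0.0605)^2<0.098^2$. For large $n$, Chernoff's bound therefore gives
$$\mathbb P(Y>2r)\le d^{-(0.139/0.098)^2}\le d^{-2.01}.$$
A union bound over indices and signs proves the claim.

Put $E_j=\max_{i\le3}|e_{ij}|$. By (B.8), the three intervals $[e_{ij}-r,e_{ij}+r]$ have a common point. The common point $\zeta_j$ nearest to zero satisfies $|\zeta_j|=(E_j-r)_+\le r$. Let $M$ be the Gram matrix of the following vectors in $\mathbb R^{n+1}$:

$$(y_i,\sqrt r)\quad(i\le3),\qquad(y_i,0)\quad(i=4,5),\qquad(x_j,\zeta_j/\sqrt r)\quad(j>5).$$

The entries of $M-A$ are:

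- $0$ or $r$ on $V\times V$;
- $\zeta_j-e_{ij}$ for $i\le3$ and $j>5$;
- $-e_{ij}$ for $i=4,5$ and $j>5$;
- $\zeta_j^2/r$ on the remaining diagonal;
- $-\kappa x_j^Tx_k+\zeta_j\zeta_k/r$ for distinct $j,k>5$.

The first four types are at most $r$ in absolute value. So is the last type when $\zeta_j\zeta_k=0$. Otherwise
$$|\zeta_j\zeta_k|/r\le(|\zeta_j|+|\zeta_k|)/2=(E_j+E_k)/2-r,$$
and the second inequality in (B.9) again gives the bound $r$. □

*Proof of Theorem 4.3.* We first show that, with high probability,

$$\text{at least }k\text{ indices }j>5\text{ satisfy }|b_j|\ge\delta+c\ell,\tag{B.10}$$

where $c>0$ depends only on $\epsilon$. Define $\widetilde b_j$ by (B.1) with $Z'_j=Z_j$. Lemma A.1 gives $\max_{j>5}|b_j-\widetilde b_j|=O_P(\ell^2)$. Given the first three columns, these $\widetilde b_j$ are independent and identically distributed, so their exceedance counts are binomial.

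Under (A1), Lemma A.2 and $(0.074/0.112)^2<0.44$ show that, with high probability, the conditional probability of $|\widetilde b_j|>0.074\ell$ is at least $d^{-0.44}$. With Lemma B.2 this gives (B.10).

Under (A2), we have $D\ge n^\epsilon/2$ and $t\asymp\ell$, and Theorem 4.1 gives $\delta=(1/2+o_P(1))t$. By Lemma A.2, the conditional mean number of indices with $|\widetilde b_j|>2t/3$ is
$$dD^{-4/9+o_P(1)}\ge\sqrt n\,D^{5/9+o_P(1)}\gg k.$$
This gives (B.10) again.

Let $S$ consist of $\lceil\min(s,k)\rceil$ of these indices. Take $M\in\mathcal P_1$ and $\widetilde\theta\in\Theta_s(M)$. Since $\widehat a+\delta\le a+2C_0\ell$, Lemma 3.1 gives

$$\lambda:=\widetilde\theta^TM\widetilde\theta\ge\Lambda_{\max}(M_{SS})\ge\frac{c^2\min(s,k)\ell^2}{a+2C_0\ell}.$$

On its support $T$, the maximizer satisfies $M_{TT}\widetilde\theta_T=\lambda\widetilde\theta_T$. Each row of $M_{TT}$ has norm at most $\lambda_1+2C_0\ell\sqrt s$, which is bounded by an absolute constant. Therefore $|\widetilde\theta^T\theta_1|\le\sqrt2\|\widetilde\theta\|_\infty\le C/\lambda$. □

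### B.6 Proof of Theorem 4.4

*Proof.* The upper bound is (2.2). If $s\ell\ge C_1$, for a large constant $C_1$ depending on $\epsilon$, then Theorem 4.3 with $a=1/n$ gives $|\widetilde\theta^T\theta_1|\le1/2$. So we may assume $s\ell\le C_1$.

*Construction.* Let $\Gamma$ be a constant chosen below, and put
$$m=3\big\lfloor\min\{s,1/(16\Gamma^2\ell)\}/3\big\rfloor.$$
Let $Q=\{1,2,3\}$, and let $S$ be the next $m$ indices. Let $y=(1,1,-2,\dots,1,1,-2)^T\in\mathbb R^m$ and $z=\operatorname{sign}(y)$. Let $B$ be the $m\times m$ correlation matrix with off-diagonal entries $\rho=1/(m-1)$. Define

$$\Sigma=\begin{pmatrix}T_\ell&\Gamma\ell\,\mathbf 1y^T&0\\\Gamma\ell\,y\mathbf 1^T&B&0\\0&0&I\end{pmatrix}.$$

The eigenvalues of $B$ are $2$ and $1-\rho\ge1/2$. Since $y\perp\mathbf 1$, the vector equal to $m^{-1/2}$ on $S$ and zero elsewhere is an eigenvector of $\Sigma$ with eigenvalue $2$. The off-diagonal block has norm $\Gamma\ell\sqrt{6m}\to0$. So this vector is $\theta_1$, and $\lambda_2=3/2+o(1)$.

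For any $w$, write $w_Q=p\mathbf 1/3+w_\perp$ with $p=\mathbf 1^Tw_Q$. We have
$$2\Gamma\ell|p\,y^Tw_S|\le\tfrac14\|w_S\|_2^2+8\Gamma^2\ell^2mp^2.$$
The choice of $m$ then gives

$$w^T\Sigma w\ge\tfrac12\ell p^2+\tfrac14\big(\|w_\perp\|_2^2+\|w_{Q^c}\|_2^2\big).\tag{B.11}$$

In particular $\Sigma$ is positive definite.

*The forced block.* Deleting $S$ leaves $\operatorname{diag}(T_\ell,I)$, of dimension $(1+o(1))d$. For this submatrix, $a=\ell$ and $\log D\asymp\log d$. Passing to a principal submatrix cannot increase the distance to the cone. So Theorem 4.1 gives $\delta\ge c_0\ell$ with high probability, where $c_0>0$ depends on $\epsilon$ but not on $\Gamma$. We work on the high probability event

$$c_0\ell\le\delta\le\|\Delta\|_{\max}\le C_0\ell,\qquad\|\Delta\|_2\le1/8.$$

By (B.11), $\widehat R$ is positive definite on the hyperplane $p=0$. Let $w$ be a maximizer in Lemma 3.2(b), with $\|w\|_1=1$ and $p\ge0$. Separating the terms that have an index in $Q$ gives
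$$w^T\Delta w\ge-2C_0\ell\|w_Q\|_1-\tfrac18\|w_{Q^c}\|_2^2.$$
Together with (B.11), this yields

$$-c_0\ell\ge w^T\widehat Rw\ge\tfrac14\|w_\perp\|_2^2-2C_0\ell\|w_Q\|_1.$$

Hence $\|w_Q\|_1\ge c_0/(2C_0)$ and $\|w_\perp\|_2^2\le8C_0\ell$. For large $n$ it follows that $p\ge c_0/(3C_0)$.

Lemma 3.2(b) also gives $\|\Sigma w\|_\infty\le\delta+\|\Delta\|_{\max}\le2C_0\ell$. On $S$ this reads $\|Bw_S+\Gamma\ell py\|_\infty\le2C_0\ell$. The matrix $B^{-1}=(1-\rho)^{-1}(I-\rho\mathbf 1\mathbf 1^T/2)$ has absolute row sums at most $4$. Therefore

$$\Big\|w_S+\frac{\Gamma\ell p}{1-\rho}\,y\Big\|_\infty\le8C_0\ell.$$

Choose $\Gamma=25C_0^2/c_0$. Then $\Gamma p>8C_0$, so $\operatorname{sign}(w_S)=-z$. By Lemma 3.2(b), every $M\in\mathcal P_1$ satisfies

$$M_{SS}=\widehat R_{SS}+\delta zz^T.\tag{B.12}$$

*The eigenvector.* Take $\widetilde\theta\in\Theta_s(M)$, with support $T$, value $\lambda=\widetilde\theta^TM\widetilde\theta$, and sign chosen so that $\widetilde\theta^T\theta_1\ge0$. Put $\eta=\|\widetilde\theta-\theta_1\|_2$, so that $|\sin\angle(\widetilde\theta,\theta_1)|\ge\eta/\sqrt2$. If $\eta^2\ge1/6$, we are done.

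Otherwise $|S\setminus T|<m/6$. So $S\cap T$ contains $\lceil m/6\rceil$ indices with $z_j=1$ and equally many with $z_j=-1$. Let $x$ be the unit vector positively proportional to $z$ on these indices and zero elsewhere. Extending $z$ by zeros, we have

$$x^T\theta_1=0,\qquad x^Tz\ge\sqrt{m/3},\qquad z^T\theta_1=\sqrt m/3.$$

Lemma 2.1(b) gives $\|\Delta_{SS}\|_2=O_P(\sqrt{m/n})=o_P(m\ell)$. By (B.12), with high probability,

$$x^TM\theta_1\ge\frac{\delta m}{3\sqrt3}-\|\Delta_{SS}\|_2\ge\frac{c_0m\ell}6.$$

On the other hand, $x^T(M-\lambda I)\widetilde\theta=0$, because $x$ is supported in $T$. With $U=S\cup T$, which has at most $2s$ elements,

$$x^TM\theta_1=x^T(M-\lambda I)(\theta_1-\widetilde\theta)\le2\|M_{UU}\|_2\,\eta\le2(2+4C_0C_1)\,\eta.$$

Thus $\eta$ is at least a constant multiple of $m\ell$. Since $m\ell\ge\frac12\min\{s\ell,1/(16\Gamma^2)\}$, the theorem follows. □
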